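\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\TV}{{\rm TV}}
\newcommand{\pt}[1]{\langle #1\rangle}
\newcommand{\argmax}{\mathop{\rm argmax}}

\title{Minimum $\gamma$-power divergence with an arbitrary nuisance function: consistency and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far a treatment policy can be estimated free of the nuisance function $f$ in the model $Q(x,a)=\exp\{f(x)+g(x,a,\psi)\}$.
Eguchi's consistency theorem for the minimum $\gamma$-power divergence estimator tacitly requires an integrable outcome, and it can fail otherwise.
We modify the estimator by truncating the outcomes at levels chosen from the data.
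The new estimator remains strongly consistent for integrable outcomes.
If the conditional coefficient of variation is bounded, it is strongly consistent for every measurable $f$.
Under the same condition we determine the minimax risk, up to a constant factor, for every distribution of $f(X)$, and the estimator attains it without knowing this distribution.
The rate is $n^{-1/(2k)}$ when $f$ takes $k$ values, and $n^{-1/2}+\epsilon/\log(1/\epsilon)$ when $f$ is known within $\epsilon$ in $L_2$, although the treatment probability is known exactly.
Finally, no estimator is consistent if both moment conditions are dropped.
\end{abstract}

\section{Introduction}\label{sec1}

Information geometry views a semiparametric model as a family of fibres swept out by the nuisance parameter, and looks for procedures insensitive to motion along them, cf.\ Amari \& Kawanabe \cite{ak}.
Eguchi \cite{eguchi} developed such a procedure for dynamic treatment regimes.
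He calls two Q-functions policy-equivalent when their ratio depends on the covariate only, and shows that the $\gamma$-power divergence, cf.\ Fujisawa \& Eguchi \cite{fe}, vanishes exactly on these pairs.
His main result, Theorem 5 of \cite{eguchi}, says that the minimum $\gamma$-power divergence estimator ($\gamma$-MDE) of $\psi$ in the model $Q=\exp\{f(x)+g(x,a,\psi)\}$ is consistent whatever $f$ may be.
He also asks for a geometric understanding of the nuisance space.

Much more is known when the baseline $e^{f(X)}$ is of moderate size.
Efficiency bounds and G-estimators go back to Chamberlain \cite{chamberlain} and Robins \cite{robins94,robins04}.
For doubly robust and orthogonal estimation of ratios of conditional means, cf.\ Yadlowsky et al.\ \cite{yadlowsky}, van der Laan et al.\ \cite{vdl}, Ge \& D\'{\i}az \cite{ge} and Fuchs \& Kreiss \cite{fuchs}.
To our knowledge, the guarantees in this literature need a bounded or integrable outcome, possibly after division by a fitted baseline.
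So does the proof in \cite{eguchi}, which uses the law of large numbers.
Such conditions restrict $f$, and they are not invariant under policy equivalence.
Without them a few subjects may dominate the loss function, as in the weighted averages of Breiman \cite{breiman}.
Athey et al.\ \cite{athey} allow thick tails, but they model the effect of treatment on the whole outcome distribution rather than on its mean.

We keep the model for the mean and let $f$ be of any size.
The outcomes are truncated at data-dependent levels before the $\gamma$-power loss is minimized.
The resulting estimator is strongly consistent in the situation of \cite{eguchi}, and also for every measurable $f$ if the conditional coefficient of variation is bounded.
Our main result identifies the minimax risk under the latter condition.
When $f$ is restricted only through the distribution of $\eta=e^{f(X)}$, the risk is of order
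\[
1\wedge\inf_{\tau>0}\frac{\E[(\eta/\tau\wedge1)^2]+1/n}{\E[\eta/\tau\wedge1]},
\]
where $\wedge$ denotes the minimum.
The upper and lower bounds hold for each distribution of $\eta$ separately, with constants that do not depend on it.
For example, if $f$ takes two values, the optimal rate is $n^{-1/4}$, whereas the maximal risk of the $\gamma$-MDE does not tend to zero.

Several of our tools have a history.
Truncation is standard in the estimation of a mean, cf.\ Catoni \cite{catoni} and Lugosi \& Mendelson \cite{lm}, and for data-dependent levels cf.\ Hahn et al.\ \cite{hahn} and Orenstein \cite{orenstein}.
Lower bounds from rare large outcomes are given by Bahadur \& Savage \cite{bs} and Devroye et al.\ \cite{devroye}.
The closest result in spirit is that of Dang et al.\ \cite{dang}, who bound the error for a mean at each individual distribution.
In our problem the mean of the outcome may be infinite, and the main step of the lower bound is to transport a change of $\psi$ across all the scales of $\eta$.
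The device of hiding a latent type in a rough function of the covariate is taken from Ritov \& Bickel \cite{rb} and Robins \& Ritov \cite{rr}.

Section \ref{sec2} states the model and the conditions, and Section \ref{sec3} defines the estimator.
Section \ref{sec4} proves the upper bound and the consistency, with an extension to several stages.
Section \ref{sec5} proves the matching lower bound.
Section \ref{sec6} evaluates the risk for three nuisance spaces, and Section \ref{sec7} shows what is impossible even at a fixed distribution.
Remaining problems are collected in Section \ref{sec8}.

\section{Framework}\label{sec2}

Let $(X_i,A_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,A,Y)$.
The covariate $X$ has distribution $P_X$ on a Borel subset $\cal X$ of a Euclidean space.
The treatment $A$ lies in a set $\cal A$ of size $m$ and has a known conditional probability $p(a|x)$.
The outcome $Y$ is nonnegative, and
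\begin{equation}\label{model}
Q(x,a)=\E[Y|X=x,A=a]=\eta(x)\exp\{g(x,a,\psi_0)\},\qquad \eta=e^f,
\end{equation}
where $f$ is an unknown measurable real function and $\psi_0\in\Psi$.
The departure from policy equivalence at $x$ is measured by
\[
\rho_x(\psi,\psi')^2=\min_{z\in\mathbb R}\sum_{a\in\cal A}\{g(x,a,\psi)-g(x,a,\psi')-z\}^2 .
\]
We assume the following throughout.
\begin{itemize}
\item[(C1)] $\Psi\subset\mathbb R^d$ is compact and convex with more than one point, and $p(a|x)$ is bounded away from zero.
The function $g$ and its gradient $\dot g$ in $\psi$ are bounded, and $\dot g$ is Lipschitz in $\psi$ uniformly in $(x,a)$.
\item[(C2)] $\E[\rho_X(\psi,\psi')^2]\geq\kappa_0|\psi-\psi'|^2$ on $\Psi\times\Psi$ for some $\kappa_0>0$.
\end{itemize}
Neither condition involves $f$.
If they hold only on a known part of $\cal X$, the other observations may be discarded.
When stated, we also assume that
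\begin{equation}\label{V}
\E[Y^2|X,A]\leq K\,Q(X,A)^2.\tag{V}
\end{equation}
Unlike $\E[Y]<\infty$, this is preserved when $Y$ is multiplied by a positive function of $X$.
It holds with $K=2$ for the exponential outcomes simulated in \cite{eguchi}.
Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $m$, $\Psi$, the bounds in (C1), the power index $\gamma$ and, under \eqref{V}, on $K$.
We write $\|\cdot\|_s$ for the $L_s$-norm, $\TV$ for the total variation distance, and $\pt y$ for the unit mass at $y$.

A large baseline may concentrate on a region that does not identify $\psi$, so we stratify.
For a finite measurable partition ${\cal B}=\{B_1,\ldots,B_J\}$ of $\cal X$, let $P_j=P_X(B_j)$ and
\[
\kappa({\cal B})=\inf_{\psi\neq\psi'}\frac{1}{|\psi-\psi'|^2}\sum_{j=1}^JP_j\inf_{x\in B_j}\rho_x(\psi,\psi')^2 .
\]
Cells of probability zero are ignored.
Refining $\cal B$ cannot decrease $\kappa({\cal B})$.

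\begin{proposition}\label{prop1}
There is a finite partition, depending only on $g$ and $\kappa_0$, with $\kappa({\cal B})\geq\kappa_0/4$.
\end{proposition}
\begin{proof}
By the Arzel\`a--Ascoli theorem, the functions $\dot g(x,\cdot,\cdot)$, $x\in\cal X$, form a totally bounded set in the uniform norm.
Take finitely many cells within each of which they differ by at most $\frac12(\kappa_0/m)^{1/2}$.
For $x,x'$ in one cell, $|\rho_x-\rho_{x'}|\leq\frac12\kappa_0^{1/2}|\psi-\psi'|$.
The claim follows from (C2) and Minkowski's inequality.
\end{proof}

By the \emph{two-arm model} we mean the case in which $X$ is uniform on $(0,1)$, ${\cal A}=\{0,1\}$, $p(a|x)=1/2$, $g=\psi a$ and $\Psi=[-1,1]$.
A single cell suffices there.

\section{Truncated $\gamma$-power loss}\label{sec3}

Fix $\gamma\in\mathbb R$ and let $b_\gamma(r)=\int_1^rt^{\gamma-1}dt$.
Let $r_\psi(x,\cdot)$ be the positive multiple of $\exp\{g(x,\cdot,\psi)\}$ that satisfies $\sum_ab_{\gamma+1}(r_\psi(x,a))=0$, and put $\ell_\psi=-b_\gamma(r_\psi)$.
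For nonnegative weights $W_i$ we consider
\begin{equation}\label{loss}
L(\psi)=\sum_{i=1}^nW_i\frac{\ell_\psi(X_i,A_i)}{p(A_i|X_i)}.
\end{equation}
If $W_i\propto Y_i$, this is the $\gamma$-power loss of \cite{eguchi} up to a positive factor and an additive constant, with its limits at $\gamma=0,-1$.
Its minimizer over $\Psi$ is then the $\gamma$-MDE.

Define
\[
d_\psi(x)=\frac{\sum_ar_{\psi_0}(x,a)\{\ell_\psi(x,a)-\ell_{\psi_0}(x,a)\}}{\sum_ap(a|x)r_{\psi_0}(x,a)},\qquad
h_\psi=\frac{\ell_\psi-\ell_{\psi_0}}{p}-d_\psi .
\]
By (C1), the gradient $\dot h_\psi$ is bounded and Lipschitz in $\psi$.
Since $Q(x,\cdot)$ is proportional to $r_{\psi_0}(x,\cdot)$, we have $\E[Yh_\psi(X,A)|X]=0$, and so
\begin{equation}\label{unbiased}
\E[Y\dot h_\psi(X,A)|X]=0\qquad\mbox{for all }\psi\in\Psi .
\end{equation}

\begin{lemma}\label{lem1}
Let $I_j=\{i:X_i\in B_j\}$.
For any nonnegative weights, a minimizer $\hat\psi$ of \eqref{loss} satisfies
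\begin{equation}\label{basic}
\kappa({\cal B})|\hat\psi-\psi_0|\leq C\sup_{\psi}\Big|\sum_iW_i\dot h_\psi(X_i,A_i)\Big|+C\sum_j\Big|P_j-\sum_{i\in I_j}W_i\Big| .
\end{equation}
\end{lemma}
\begin{proof}
Write $r_a=r_\psi(x,a)$ and $r_a^0=r_{\psi_0}(x,a)$.
Adding $\sum_a\{b_{\gamma+1}(r_a)-b_{\gamma+1}(r_a^0)\}=0$ to the numerator of $d_\psi(x)$ turns it into
\[
\sum_a\int_{r_a^0}^{r_a}(t-r_a^0)t^{\gamma-1}dt\geq c\sum_a(\log r_a-\log r_a^0)^2 ,
\]
because $r_a$ and $r_a^0$ stay in a compact subset of $(0,\infty)$.
Hence $d_\psi(x)\geq c\rho_x(\psi,\psi_0)^2$.
Let $T_1$ be the supremum and $T_2$ the sum over $j$ in \eqref{basic}.
Since $h_{\psi_0}=0$ and $\rho_x(\psi,\psi_0)\leq C|\psi-\psi_0|$,
\begin{align*}
0\geq L(\hat\psi)-L(\psi_0)&=\sum_iW_id_{\hat\psi}(X_i)+\sum_iW_ih_{\hat\psi}(X_i,A_i)\\
&\geq\{c\kappa({\cal B})-CT_2\}|\hat\psi-\psi_0|^2-T_1|\hat\psi-\psi_0| .
\end{align*}
As $\Psi$ is bounded, this gives \eqref{basic}.
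\end{proof}

The choice $W_i\propto Y_i$ can fail even if the outcome has no noise.

\begin{proposition}\label{prop2}
In the two-arm model let $\psi_0=0$, $Y=\eta(X)$ and $n\geq2$.
If $f(x)=-2\log x$, then for every $\gamma$ the $\gamma$-MDE equals $\pm1$ with probability at least $1/(8e)$.
For each $n$, the same is true for some $f$ with only two values.
\end{proposition}
\begin{proof}
Let $S_a$ be the sum of the outcomes in arm $a$, and write $r_a=r_\psi(x,a)$.
From $r_1/r_0=e^\psi$ and $\sum_ar_a^\gamma\dot r_a=0$ we get $\dot r_1>0$ and $\dot L\propto r_1^\gamma\dot r_1(S_0/r_0-S_1/r_1)$.
Thus the $\gamma$-MDE is $\log(S_1/S_0)$ clipped to $[-1,1]$.
It equals $\pm1$ when one outcome exceeds $e$ times the sum of the others.

With probability at least $1/(4e)$, one $X_i$ is below $1/(4n)$ and all others are above $1/n$.
Given this event, one outcome exceeds $16n^2$ and the sum of the others has mean at most $n^2$.
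Markov's inequality gives the first claim.
For the second, take $\eta=3n$ on $(0,1/n)$ and $\eta=1$ elsewhere.
Exactly one $X_i$ falls in $(0,1/n)$ with probability at least $1/e$.
\end{proof}

\begin{definition}\label{def1}
Fix a partition $\cal B$ and $s\geq1$, and let $n_j=|I_j|$.
If the $j$-th cell contains a positive outcome, let $\hat\tau_j$ be the largest minimizer over $\tau>0$ of
\[
\hat\delta_j(\tau)=\frac{\sum_{i\in I_j}(Y_i/\tau\wedge1)^2+s}{\sum_{i\in I_j}(Y_i/\tau\wedge1)},
\]
and set
\[
W_i=\frac{n_j}{n}\,\frac{Y_i\wedge\hat\tau_j}{\sum_{l\in I_j}(Y_l\wedge\hat\tau_j)},\qquad i\in I_j .
\]
In the other cells set $W_i=0$.
A measurable minimizer $\hat\psi$ of \eqref{loss} with these weights is called the truncated $\gamma$-MDE.
\end{definition}

The level $\hat\tau_j$ exists, since $\hat\delta_j$ is continuous, is constant near $0$ and diverges at infinity.
The definition uses neither $K$ nor any information on $f$, and one may simply take $s=1$.
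In the classical situation the truncation eventually does nothing.

\begin{proposition}\label{prop3}
If $\E[Y^2]<\infty$, $J=1$ and $s$ is fixed, then almost surely the truncated $\gamma$-MDE is a $\gamma$-MDE for all large $n$.
\end{proposition}
\begin{proof}
Almost surely $\max_iY_i=o(\sqrt n)$, so that $\hat\delta_1(\sqrt n)=O(n^{-1/2})$.
For $\tau\leq\max_iY_i$, the Cauchy--Schwarz inequality gives $\hat\delta_1(\tau)\geq n^{-1}\sum_iY_i/\max_iY_i$, which is of larger order.
Hence eventually $\hat\tau_1>\max_iY_i$ and $W_i\propto Y_i$.
\end{proof}

\section{Estimation of the policy parameter}\label{sec4}

\subsection{Rate of convergence}

For a probability distribution $\Lambda$ on $(0,\infty)$ and $N>0$, define
\[
w(\tau)=\int(\eta/\tau\wedge1)\,d\Lambda(\eta),\qquad q(\tau)=\int(\eta/\tau\wedge1)^2\,d\Lambda(\eta),
\]
and
\begin{equation}\label{delta}
\delta(\Lambda,N)=1\wedge\inf_{\tau>0}\frac{q(\tau)+1/N}{w(\tau)} .
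\end{equation}
From the definition and $q\geq w^2$,
\begin{equation}\label{elem}
\delta(\Lambda,N)\geq1\wedge2N^{-1/2},\qquad \delta(\Lambda,N/t)\leq t\,\delta(\Lambda,N)\quad(t\geq1).
\end{equation}

\begin{theorem}\label{thm1}
Assume \eqref{V} and $\kappa({\cal B})>0$.
Let $f$ be any measurable function, and let $\Lambda_j$ be the distribution of $\eta(X)$ given $X\in B_j$.
Then, for all $n$ and $s\geq1$, the truncated $\gamma$-MDE satisfies
\[
\|\hat\psi-\psi_0\|_s\leq\frac{C}{\kappa({\cal B})}\,\bar\delta,\qquad\mbox{where}\quad \bar\delta=\sum_{j=1}^JP_j\,\delta(\Lambda_j,nP_j/s).
\]
\end{theorem}
\begin{proof}
We first fix a cell $B_j$.
Let $w,q$ refer to $\Lambda_j$, and put $\delta_j=\delta(\Lambda_j,nP_j/s)$.
Let $U_\tau=\I(X\in B_j)(Y/\tau\wedge1)$, with $U_0$ its limit as $\tau\downarrow0$.
Denote by $\hat w(\tau)$ and $\hat q(\tau)$ the sample sums of $U_\tau$ and $U_\tau^2$, and by $\bar w(\tau)$ and $\bar q(\tau)$ the expectations of these sums.

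\emph{Step 1: expectations.}
Put $u=\eta(X)/\tau\wedge1$.
By \eqref{V}, $\E[(Y/\tau\wedge1)^2|X]\leq Cu^2$.
By the Paley--Zygmund inequality, $Y\geq Q/2$ with conditional probability at least $1/(4K)$.
Hence $\E[(Y/\tau\wedge1)^k|X]\geq cu^k$ for $k=1,2$.
Furthermore,
\[
\big|\E[(Y/\tau\wedge1)\dot h_\psi|X]\big|\leq Cu^2 .
\]
This is trivial if $u=1$.
Otherwise, by \eqref{unbiased}, the left side equals $|\E[(Y/\tau-1)_+\dot h_\psi|X]|$, which is at most $C\E[Y^2|X]/\tau^2$.
Integrating over $B_j$, we obtain
\begin{equation}\label{means}
\bar w\geq cnP_jw,\qquad \bar q\leq CnP_jq,\qquad n|\E[U_\tau\dot h_\psi]|\leq C\bar q(\tau).
\end{equation}

\emph{Step 2: fluctuations.}
We use two standard facts.
Consider a class of functions $\phi$ with envelope $F\leq C$.
Suppose that, for every probability measure $R$ and $0<\epsilon<1$, it is covered by $(C/\epsilon)^C$ balls of radius $\epsilon\|F\|_{L_2(R)}$ in $L_2(R)$.
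Then $S=\sup_\phi|\sum_i(\phi_i-\E\phi)|$ satisfies $\E S\leq C(n\E F^2)^{1/2}$, cf.\ Theorem 2.14.1 of \cite{vw}.
Moreover, $S\leq2\E S+(2xn\E F^2)^{1/2}+Cx$ with probability at least $1-e^{-x}$, cf.\ \cite{bousquet}.
Our classes are continuous in their parameters, so the suprema may be taken over countable sets.

Let $\Phi_\tau$ consist of $U_\tau$, $U_\tau^2$ and $U_\tau v^\top\dot h_\psi$ for $|v|\leq1$, $\psi\in\Psi$.
For $k=0,1,\ldots$ let $\tau_k=\min\{\tau\geq0:\bar q(\tau)\leq2^k\}$, and let $S_k$ be the above supremum over $\bigcup_{\tau\geq\tau_k}\Phi_\tau$.
This class has envelope $CU_{\tau_k}$.
For $\tau\leq\tau'$ we have $(U_\tau-U_{\tau'})^2\leq U_\tau^2-U_{\tau'}^2$.
Therefore $\lceil\epsilon^{-2}\rceil$ balls of radius $\epsilon\|U_{\tau_k}\|_{L_2(R)}$ cover $\{U_\tau:\tau\geq\tau_k\}$.
As $v^\top\dot h_\psi$ is bounded and Lipschitz in $(v,\psi)$, the covering condition holds.

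Take $x=z+k+1$ with $z\geq0$.
With probability at least $1-e^{-z}$, simultaneously for all $k$,
\[
S_k\leq C\{2^k(z+k+1)\}^{1/2}+C(z+k+1)\leq2^{k-2}+C(1+z).
\]
For each $\tau$ we apply this with the least $k$ such that $\bar q(\tau)\leq2^k$.
It follows that
\[
\Xi=\sup_{\tau>0}\sup_{\phi\in\Phi_\tau}\Big\{\Big|\sum_i(\phi_i-\E\phi)\Big|-\frac12\bar q(\tau)\Big\}_+
\]
satisfies $\Pr\{\Xi>C(1+z)\}\leq e^{-z}$, and hence $\|\Xi\|_{2s}\leq Cs$.

\emph{Step 3: the selected level.}
Let
\[
\Delta_j=\sup_\psi\Big|\sum_iU_{\hat\tau_j,i}\,\dot h_\psi(X_i,A_i)\Big|\Big/\hat w(\hat\tau_j)
\]
if the cell contains a positive outcome, and $\Delta_j=1$ otherwise.
Always $\Delta_j\leq C$.
We claim that
\begin{equation}\label{cell}
\Delta_j\leq C(1+\Xi/s)^2\delta_j .
\end{equation}
We may assume $\delta_j<1$.
By \eqref{delta} and \eqref{means}, there is a nonrandom $\tau_*$ with $\bar q(\tau_*)+s\leq C\delta_j\bar w(\tau_*)$.
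If $\Xi>\bar w(\tau_*)/4$, then $\delta_j\Xi/s\geq c$ and \eqref{cell} is trivial.
Otherwise $\hat w(\tau_*)\geq\bar w(\tau_*)/4>0$, because $\bar q\leq\bar w$.
The cell then contains a positive outcome, and
\[
\hat\delta_j(\hat\tau_j)\leq\hat\delta_j(\tau_*)\leq\frac{4\{\frac32\bar q(\tau_*)+\Xi+s\}}{\bar w(\tau_*)}\leq C(1+\Xi/s)\delta_j .
\]
For every $\tau$ we have $\bar q(\tau)\leq2\{\hat q(\tau)+\Xi\}$, so that \eqref{means} yields
\[
\sup_\psi\Big|\sum_iU_{\tau,i}\,\dot h_\psi(X_i,A_i)\Big|\leq C\bar q(\tau)+\Xi\leq C(1+\Xi/s)\{\hat q(\tau)+s\}.
\]
Thus $\Delta_j\leq C(1+\Xi/s)\hat\delta_j(\hat\tau_j)$, which proves \eqref{cell}.
By Step 2, $\|\Delta_j\|_s\leq C\delta_j$.

\emph{Step 4: summation over the cells.}
The right side of \eqref{basic} is at most $C\sum_jP_j\Delta_j+C\Gamma$, where
\[
\Gamma=\sum_j|P_j-n_j/n|=2\sum_j(P_j-n_j/n)_+ .
\]
The binomial bound $\Pr(P_j-n_j/n>t)\leq\exp\{-nt^2/(2P_j)\}$ and \eqref{elem} give
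\[
\|(P_j-n_j/n)_+\|_s\leq P_j\wedge C(sP_j/n)^{1/2}\leq CP_j\delta_j .
\]
Minkowski's inequality completes the proof.
\end{proof}

By Markov's inequality, the error exceeds $eC\bar\delta/\kappa({\cal B})$ with probability at most $e^{-s}$.
The estimated policy $\hat{\cal D}(x)=\argmax_ag(x,a,\hat\psi)$ satisfies
\[
Q(x,\hat{\cal D}(x))\geq e^{-C|\hat\psi-\psi_0|}\max_aQ(x,a)
\]
for every $x$.
The theorem therefore controls the relative regret of each subject, even if the value function is infinite.

\subsection{Semiparametric consistency}

Take nested finite partitions ${\cal B}_n$, with $J_n$ cells, that generate the Borel sets of $\cal X$.
We require $\kappa({\cal B}_1)>0$ and $J_n\log n/n\to0$, which is possible by Proposition \ref{prop1}.

\begin{theorem}\label{thm2}
Let $\hat\psi_n$, $n\geq3$, be the truncated $\gamma$-MDE with partition ${\cal B}_n$ and $s=\log n$.
Let $f$ be any measurable function.
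If either \eqref{V} holds for some $K$, or $\E[Y]<\infty$, then $\hat\psi_n\to\psi_0$ almost surely.
\end{theorem}
\begin{proof}
Assume \eqref{V}.
Martingale convergence applied to $\arctan f$ gives functions $f_n$, constant on the cells of ${\cal B}_n$, such that $\epsilon_n=P_X(|f-f_n|>1)\to0$.
Let $\epsilon_{nj}$ be the corresponding conditional probability in the $j$-th cell, and put $t_j^2=\epsilon_{nj}+s/(nP_j)$.
If $t_j^2\leq1/2$, the choice $\tau=e^{f_n+1}/t_j$ gives $q(\tau)+s/(nP_j)\leq2t_j^2$ and $w(\tau)\geq e^{-2}t_j/2$.
So in all cases $\delta(\Lambda_j,nP_j/s)\leq Ct_j$, and by Jensen's inequality
\[
\bar\delta\leq C(\epsilon_n+J_n\log n/n)^{1/2}\to0 .
\]
By Theorem \ref{thm1}, the error exceeds $e^2C\bar\delta/\kappa({\cal B}_1)$ with probability at most $n^{-2}$, and the Borel--Cantelli lemma applies.

Assume next only that $\E[Y]<\infty$.
All the limits below hold almost surely.
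For a bounded function $\phi$ of $(X,A,Y)$,
\begin{equation}\label{lln}
\sum_j\Big|\frac1n\sum_{i\in I_j}\phi_i-\E[\phi\,\I(X\in B_j)]\Big|\to0 ,
\end{equation}
since the left side has mean $O((J_n/n)^{1/2})$ and has bounded differences of order $1/n$.
Fix $\beta\in(0,1)$, and call a cell good if $\sum_{i\in I_j}(Y_i\wedge1)>\beta n_j$.
Let $\mu(x)=\E[Y\wedge1|X=x]$, which is positive.
By \eqref{lln}, the integral of $\mu$ over the other cells is at most $\beta+o(1)$.
Hence their probability and their sample proportion are at most $\epsilon(\beta)+o(1)$, where
\[
\epsilon(\beta)=P_X(\mu\leq\sqrt\beta)+\sqrt\beta\to0\qquad(\beta\to0).
\]
In particular, the second term in \eqref{basic} tends to zero.

For $D\geq1$, the inequality $\hat\delta_j(\hat\tau_j)\leq\hat\delta_j(D)$ gives
\[
\sum_{j\ \rm good}\frac{n_j}n\hat\delta_j(\hat\tau_j)\leq\frac1{\beta n}\Big\{\sum_i\frac{(Y_i\wedge D)^2}D+sJ_nD\Big\}\to\frac{\E[(Y\wedge D)^2]}{\beta D}.
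\]
The limit vanishes as $D\to\infty$, so the left side tends to zero.
In a good cell with $\hat\tau_j\leq D$, the Cauchy--Schwarz inequality gives $\hat\delta_j(\hat\tau_j)\geq\beta/D$.
The sample proportion of such cells therefore tends to zero for each $D$.
In a good cell with $\hat\tau_j>D$,
\[
\Big|\sum_{i\in I_j}W_i\dot h_{\psi,i}\Big|\leq\frac1{\beta n}\Big\{\Big|\sum_{i\in I_j}(Y_i\wedge D)\dot h_{\psi,i}\Big|+C\sum_{i\in I_j}(Y_i-D)_+\Big\},
\]
where $\dot h_{\psi,i}=\dot h_\psi(X_i,A_i)$.
Summing over the cells and using \eqref{lln} and \eqref{unbiased}, we obtain
\[
\limsup_n\Big|\sum_iW_i\dot h_{\psi,i}\Big|\leq C\epsilon(\beta)+C\beta^{-1}\E[(Y-D)_+].
\]
Let $D\to\infty$ and then $\beta\to0$.
The convergence is uniform in $\psi$, because $\dot h_\psi$ is Lipschitz and $\sum_iW_i\leq1$.
The conclusion follows from Lemma \ref{lem1}.
\end{proof}

\subsection{Multiple stages}

Consider stages $t=1,\ldots,T$ with histories $H_t$, treatments $A_t$ and outcomes $Y_t\geq0$.
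Suppose that the optimal Q-functions, defined by $Q_{T+1}=0$ and
\[
Q_t(H_t,A_t)=\E\big[Y_t+\max_aQ_{t+1}(H_{t+1},a)\,\big|\,H_t,A_t\big],
\]
have the form $\exp\{f_t(H_t)+g_t(H_t,A_t,\psi_t)\}$.
Following the idea of Robins \cite{robins04}, let $\tilde Y_T=Y_T$ and
\[
\tilde Y_{t-1}=Y_{t-1}+\tilde Y_t\exp\big\{\max_ag_t(H_t,a,\psi_t)-g_t(H_t,A_t,\psi_t)\big\}.
\]
By backward induction, $\E[\tilde Y_t|H_t,A_t]=Q_t$.
We compute the truncated $\gamma$-MDE for $t=T,\ldots,1$, substituting the estimates of the later stages into $\tilde Y_t$.
No $f_t$ has to be estimated.

\begin{corollary}\label{cor1}
Suppose that each $(H_t,A_t,\tilde Y_t)$ satisfies the assumptions of Theorem \ref{thm1}, and let $\bar\delta_t$ be its value of $\bar\delta$.
Then $\|\hat\psi_t-\psi_t\|_s\leq C\sum_{t'\geq t}\bar\delta_{t'}$, where $C$ also depends on $T$ and on the values of $\kappa$.
\end{corollary}
\begin{proof}
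The estimated $\tilde Y_t$ is within a factor $e^\zeta$ of the true one, where $\zeta=C\sum_{t'>t}|\hat\psi_{t'}-\psi_{t'}|\leq C$.
The selected levels thus minimize the criteria based on the true $\tilde Y_t$ up to the factor $e^{6\zeta}\leq C$, which is enough for Step 3 above.
At these levels the two sets of weights differ by at most $C\zeta$ in total.
This adds $C\zeta$ to the right side of \eqref{basic}, and backward induction gives the claim.
\end{proof}

\section{Lower bound}\label{sec5}

We now show that \eqref{delta} cannot be improved for any $\Lambda$.
The first lemma multiplies the mean of every subject by a common factor, while almost preserving the distribution of the pooled outcomes.
A subject with a small baseline can occasionally produce a large outcome, and one with a large baseline can produce a small outcome.
The change in the mean can thus be passed upward, scale by scale, until it is too rare to be observed.

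\begin{lemma}\label{lem2}
For $K>1$ there is $\epsilon_K>0$ with the following property.
For every $\Lambda$ and $N\geq2$ there are probability kernels $\Pi_\theta(\cdot|\eta)$ on $[0,\infty)$, for $|\theta-1|\leq\epsilon_K\delta(\Lambda,N)$, which have mean $\theta\eta$ and second moment at most $K(\theta\eta)^2$, and satisfy
\[
\TV\Big(\int\Pi_\theta(\cdot|\eta)d\Lambda(\eta),\int\Pi_1(\cdot|\eta)d\Lambda(\eta)\Big)\leq\frac1N .
\]
\end{lemma}
\begin{proof}
Write $\delta=\delta(\Lambda,N)$.
We first construct signed measures $\nu_\eta$ on $(0,\infty)$ such that
\begin{equation}\label{nu}
\int y\,d\nu_\eta=\delta\eta,\qquad\int\Big(1+\frac{y^2}{\eta^2}\Big)d|\nu_\eta|\leq330,\qquad\Big\|\int\nu_\eta\,d\Lambda\Big\|\leq\frac2N ,
\end{equation}
the last norm being the total variation norm.

For $l\in\mathbb Z$ let $e_l=2^{-l}\pt{2^l}$, which has first moment one.
Put $V(\tau)=\int_{\eta\leq\tau}\eta^2d\Lambda$ and
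\[
M_l=\int_{\eta\leq2^l}\eta\,d\Lambda,\quad V_l=V(2^l),\quad G_l=\Lambda(2^l,\infty),\quad a_l=\delta M_l2^{-l}.
\]
Since $q$ decreases from $1$ to $0$, there is a least integer $l^*$ with $q(2^{l^*})\leq1/N$.
For $l<l^*$, \eqref{delta} gives
\[
a_l\leq\delta w(2^l)\leq q(2^l)+1/N\leq2(4^{-l}V_l+G_l).
\]
Consider the indices $l<l^*$ with $a_l>0$.
Call $l$ low if $a_l\leq4\cdot4^{-l}V_l$, and high otherwise, in which case $a_l\leq4G_l$.
We define a set $E_l$ and a probability density $x_l$ with respect to $\Lambda$ by
\begin{align*}
E_l&=\{\eta\leq2^l:V(\eta)\geq V_l/2\},&x_l(\eta)&\propto\eta^2\,\I(\eta\in E_l)&&(l\mbox{ low}),\\
E_l&=\{\eta>2^l:\Lambda[\eta,\infty)\geq G_l/2\},&x_l(\eta)&\propto\I(\eta\in E_l)&&(l\mbox{ high}).
\end{align*}
The normalizing integrals are at least $V_l/2$ and $G_l/2$, respectively.
With $l(\eta)=\lceil\log_2\eta\rceil$, set
\[
\nu_\eta=\delta\eta\,e_{l(\eta)}-\delta\sum_{l<l^*}M_l\,x_l(\eta)(e_l-e_{l+1}),
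\]
omitting the terms with $M_l=0$.
The first term contributes at most $5$ to the second integral in \eqref{nu}.
The $l$-th term contributes at most $\frac92c_l$, where $c_l=a_lx_l(\eta)\max(1,4^l/\eta^2)$.

Fix $\eta$.
The low indices with $\eta\in E_l$ satisfy $V(\eta)\leq V_l\leq2V(\eta)$.
If $l_1$ is the largest of them, then
\[
a_l4^l=\delta M_l2^l\leq2^{l-l_1}a_{l_1}4^{l_1}\leq2^{l-l_1}\cdot8V_l .
\]
Hence $c_l\leq2a_l4^l/V_l\leq16\cdot2^{l-l_1}$, and these $c_l$ sum to at most $32$.

The high indices with $\eta\in E_l$ satisfy $G\leq G_l\leq2G$, where $G=\Lambda[\eta,\infty)$.
For them $c_l\leq2a_l/G$.
If $l_0$ is any one of them, then
\[
\sum_{l\geq l_0}a_l=\delta\int\eta'\sum_{l\geq l_0,\ 2^l\geq\eta'}2^{-l}\,d\Lambda(\eta')\leq2a_{l_0}+2G_{l_0}\leq10G_{l_0}\leq20G .
\]
So these $c_l$ sum to at most $40$.
This proves the second assertion of \eqref{nu}.
The first follows because $e_l-e_{l+1}$ has first moment zero.

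For the third, note that $\sum_la_l\leq2$.
Summation by parts is therefore allowed, and
\[
\int_{\eta\leq2^{l^*}}\eta\,e_{l(\eta)}d\Lambda=\sum_{l\leq l^*}(M_l-M_{l-1})e_l=\sum_{l<l^*}M_l(e_l-e_{l+1})+M_{l^*}e_{l^*}.
\]
Consequently
\[
\int\nu_\eta\,d\Lambda=\delta M_{l^*}e_{l^*}+\delta\int_{\eta>2^{l^*}}\eta\,e_{l(\eta)}d\Lambda ,
\]
whose mass is at most $\delta w(2^{l^*})\leq q(2^{l^*})+1/N\leq2/N$.

Now take a small $\epsilon=\epsilon_K$ with $\beta=660\epsilon<1$.
Define $y_\eta$ by $(1-\beta)y_\eta=\eta-\epsilon\int y\,d|\nu_\eta|$, which is positive by \eqref{nu}.
Let $\Pi_\theta(\cdot|\eta)$ equal
\[
\epsilon|\nu_\eta|+\frac{\theta-1}{\delta}\nu_\eta+(1-\beta)\pt{y_\eta}
\]
on $(0,\infty)$, with the remaining mass at $0$.
The first two terms form a nonnegative measure of mass at most $\beta$, so this is a probability distribution.
Its mean is $\theta\eta$.
Its second moment is at most $\{\beta+1/(1-\beta)\}\eta^2$, which is below $K(1-\epsilon)^2\eta^2$ if $\epsilon$ is small enough.
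By \eqref{nu}, the distance between the two mixtures is at most $2\epsilon/N\leq1/N$.
\end{proof}

The second lemma is the device of \cite{rb,rr} in the form that we need.

\begin{lemma}\label{lem3}
Let $P_X$ be atomless and fix a partition.
Let $\pi_v(dy|x,a)$, $v\in[0,1)$, be jointly measurable outcome distributions, and let $\bar P$ be the distribution of $(X,A,Y)$ with outcome distribution $\int_0^1\pi_vdv$.
For every $n$ and $\zeta>0$ there is a random function $\chi:{\cal X}\to[0,1)$ with two properties.
For each realization, $\chi(X)$ is uniform given each cell.
The distribution $P_\chi$ with outcome distribution $\pi_{\chi(x)}(dy|x,a)$ satisfies $\TV(\E_\chi P_\chi^n,\bar P^n)\leq\zeta$.
\end{lemma}
\begin{proof}
Choose a measurable $u:{\cal X}\to[0,1)$ such that $u(X)$ is uniform given each cell.
Take an integer $R\geq n^2/\zeta$ and independent uniform variables $\omega_0,\ldots,\omega_{R-1}$.
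Let $\chi(x)$ be the fractional part of $Ru(x)+\omega_{\lfloor Ru(x)\rfloor}$.
The first property is clear.
With probability at least $1-\zeta$ the integers $\lfloor Ru(X_i)\rfloor$ are distinct.
Given such covariates, the $\chi(X_i)$ are independent and uniform, which proves the second property.
\end{proof}

Fix $P_X$, $p$, $g$ and a partition $\cal B$ with $\kappa({\cal B})>0$.
Let ${\cal P}(\Lambda)$ consist of the distributions satisfying \eqref{model} and \eqref{V} under which $\eta(X)$ has distribution $\Lambda$ given each cell.
We write $\psi(P)$ for the parameter of $P$.

\begin{theorem}\label{thm3}
Let $P_X$ be atomless and $K>1$.
For every $\Lambda$ and $1\leq s\leq n/2$,
\[
c\,\delta(\Lambda,n/s)\leq\inf_{\tilde\psi}\sup_{P\in{\cal P}(\Lambda)}\|\tilde\psi-\psi(P)\|_s\leq\frac{CJ}{\kappa({\cal B})}\,\delta(\Lambda,n/s),
\]
where the infimum is over all estimators, including those that use $\Lambda$ and $K$.
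The truncated $\gamma$-MDE satisfies the upper bound for all $\Lambda$ simultaneously.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm1} and \eqref{elem}.

Put $N=n/s$ and $\delta=\delta(\Lambda,N)$.
By (C1) there are $\psi_0,\psi_1\in\Psi$ with $|\psi_1-\psi_0|=c\delta$ such that
\[
\theta_k(x,a)=\exp\{g(x,a,\psi_k)-g(x,a,\psi_0)\}
\]
satisfies $|\theta_k-1|\leq\epsilon_K\delta$ for $k=0,1$.
Let $\eta_v$ have distribution $\Lambda$ when $v$ is uniform.
Let $\pi_{k,v}(\cdot|x,a)$ be the distribution of $e^{g(x,a,\psi_0)}$ times a draw from $\Pi_{\theta_k(x,a)}(\cdot|\eta_v)$.
The distributions $P_{k,\chi}$ of Lemma \ref{lem3} belong to ${\cal P}(\Lambda)$ and have parameter $\psi_k$.

By Lemma \ref{lem2}, $\TV(\bar P_0,\bar P_1)\leq1/N$.
So $\bar P_0^n$ and $\bar P_1^n$ have a common part of mass at least $(1-1/N)^n\geq4^{-s}$.
For any $\tilde\psi$ there is thus a $k$ such that
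\[
\bar P_k^n(|\tilde\psi-\psi_k|\geq c\delta/2)\geq4^{-s}/2 .
\]
Letting $\zeta\to0$ in Lemma \ref{lem3}, we see that the maximal $L_s$-risk is at least $(c\delta/2)(4^{-s}/2)^{1/s}\geq c\delta/16$.
\end{proof}

In particular, uniformly consistent estimation on ${\cal P}(\Lambda)$ is possible if and only if $\inf_\tau q(\tau)/w(\tau)=0$.
For the Pareto baseline $\Lambda(\tau,\infty)=\tau^{-\alpha}$, $\tau\geq1$, direct integration in \eqref{delta} gives the following orders.
\begin{center}
\begin{tabular}{ccccc}
\hline
$\alpha>2$&$\alpha=2$&$1<\alpha<2$&$\alpha=1$&$\alpha<1$\\
\hline\hline
$n^{-1/2}$&$(\log n/n)^{1/2}$&$n^{1/\alpha-1}$&$1/\log n$&$1$\\
\hline
\end{tabular}
\end{center}
Below, $Z$ denotes a Pareto variable with $\alpha=1/2$.
For every $\tau>0$ it satisfies
\begin{equation}\label{pareto}
\E[Z/\tau\wedge1]\leq2\Pr(Z>\tau).
\end{equation}

\section{Geometry of the nuisance space}\label{sec6}

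We keep the setting of Theorem \ref{thm3} with $s=1$ and $n\geq2$.
In this section constants may also depend on $P_X$ and $\cal B$.
For a class $\cal F$ of nuisance functions, let ${\cal R}_n({\cal F})$ be the minimax value of $\E|\tilde\psi-\psi(P)|$ under \eqref{model} and \eqref{V} with $f\in\cal F$.
For a nonempty compact set $S\subset\mathbb R$, define
\[
L_n(S)=\min\{L\geq0:{\rm Leb}(S+[0,L])\geq\log n\}.
\]
This is the amount by which $S$ must be thickened to reach length $\log n$.

\begin{theorem}\label{thm4}
The following bounds hold with constants that do not depend on $n$, $S$, $k$, $\tilde f$ or $\epsilon$.
\begin{itemize}
\item[(a)] If $\cal F$ consists of all measurable functions with values in $S$, then
\[
\frac{c}{\log n}\,e^{-L_n(S)/2}\leq{\cal R}_n({\cal F})\leq Ce^{-L_n(S)/2}.
\]
\item[(b)] If $\cal F$ consists of all measurable functions with at most $k$ values, then ${\cal R}_n({\cal F})\asymp n^{-1/(2k)}$.
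\item[(c)] If ${\cal F}=\{f:\|f-\tilde f\|_{L_2(P_X)}\leq\epsilon\}$ with a known $\tilde f$ and $0<\epsilon\leq1/e$, then
\[
{\cal R}_n({\cal F})\asymp n^{-1/2}+\frac{\epsilon}{\log(1/\epsilon)} .
\]
\end{itemize}
The upper bounds are attained by the truncated $\gamma$-MDE, applied in (c) to $Ye^{-\tilde f(X)}$.
\end{theorem}
\begin{proof}
By Theorems \ref{thm1} and \ref{thm3} and by \eqref{elem}, it suffices to bound the supremum of $\delta=\delta(\Lambda,n)$ over the admissible $\Lambda$.

(a) Let $\log\eta$ be supported on $S$.
Put $L=\log(5/\delta^2)$ and $\varphi(t)=\log\{w(e^t)+1/n\}$.
The function $\varphi$ is nonincreasing and $1$-Lipschitz, with $\varphi(\min S)\geq0$ and $\varphi(\infty)=-\log n$.
Let $(a,b)$ be a gap of $S$ longer than $L$, where we allow $(\max S,\infty)$.
Write $w(e^a)=w_0+G$ with $G=\Lambda[e^b,\infty)$.
At $\tau=2e^a/\delta$ we have $w(\tau)=G+w_0\delta/2$ and $q(\tau)\leq G+w_0\delta^2/4$.
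The inequality $\delta w(\tau)\leq q(\tau)+1/n$ thus gives $G+1/n\geq\delta^2w(e^a)/4$, and hence
\[
w(e^b)+\frac1n\geq G+\frac1n\geq\frac{\delta^2}5\Big\{w(e^a)+\frac1n\Big\}.
\]
So $\varphi$ falls by at most $L$ across each such gap, and at most at unit rate elsewhere.
Adding up, $\log n\leq{\rm Leb}(S+[0,L])$.
Therefore $L\geq L_n(S)$, that is, $\delta\leq\sqrt5e^{-L_n(S)/2}$.

For the lower bound put $L=L_n(S)+1$ and $\rho=e^{-L/2}$.
Let $z_0=\min S$ and $z_{j+1}=\min\{z\in S:z\geq z_j+1\}$ as long as this is possible, and put $\lambda_j=\sum_{i=1}^j\{(z_i-z_{i-1})\wedge L\}$.
The intervals $[z_j,z_j+L]$ cover $S+[0,L_n(S)]$.
Hence there is a first $j^*$ with $\lambda_{j^*}+L\geq\log n$, and $j^*\leq\log n$.
Let $\Lambda$ put mass $p_j\propto e^{-\lambda_j}$ at $e^{z_j}$ for $j\leq j^*$.
Fix $\tau$ and let $u_j=e^{z_j}/\tau\wedge1$.
We show by downward induction that
\begin{equation}\label{atom}
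\rho p_ju_j\leq q(\tau)+1/n .
\end{equation}
If $u_j\geq\rho$, the left side is at most $p_ju_j^2\leq q(\tau)$.
If $u_j<\rho$, it is at most $\rho^2p_j$.
This is at most $1/n$ when $j=j^*$, and at most $p_{j+1}\leq q(\tau)$ when $u_{j+1}=1$.
In the remaining case $u_{j+1}<1$, we have $p_ju_j\leq p_{j+1}u_{j+1}$ and the induction hypothesis applies.
Summing \eqref{atom} gives $\delta\geq\rho/(1+\log n)$.

(b) A set of $k$ points has $L_n(S)\geq(\log n)/k$, which gives the upper bound.
For the lower bound, repeat the construction with $L=(\log n)/k$, $z_j=j(L+1)$ and $j^*=k-1$.
Then \eqref{atom} still holds.
The terms $p_ju_j$ with $u_j<1$ form a geometric progression of ratio $e$, and those with $u_j=1$ sum to at most $q(\tau)$.
Hence $\rho w(\tau)\leq3\{q(\tau)+1/n\}$ and $\delta\geq n^{-1/(2k)}/3$.

(c) Dividing $Y$ by $e^{\tilde f(X)}$, we may assume $\tilde f=0$.
In each cell $\int(\log\eta)^2d\Lambda\leq C\epsilon^2$.
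Let $r=n^{-1/2}+\epsilon/\log(1/\epsilon)$.
For the upper bound we may assume that $r$, and hence $\epsilon$, is small.
Put $t=\log(1/r)\geq1$.
Since $x\log(1/x)$ increases on $(0,1/e]$, we have $rt\geq\epsilon$.
Also $e^{z-t}\wedge1\leq z/t$ for $z\geq1$.
Therefore
\[
q(1/r)\leq e^2r^2+C\epsilon^2/t^2\leq Cr^2,\qquad w(1/r)\geq e^{-1}r(1-C\epsilon^2),
\]
and $\delta\leq Cr$.

For the lower bound put $r=c\epsilon/\log(1/\epsilon)$.
Let $\eta=Z/r$ with probability $r^2$, and $\eta=1$ otherwise.
Then $\E[(\log\eta)^2]\leq Cr^2\log^2(1/r)\leq\epsilon^2$ if $c$ is small.
By \eqref{pareto}, the Pareto part contributes at most $2q(\tau)$ to $w(\tau)$.
The atom at $1$ contributes at most $q(\tau)/r$.
This is clear if $\tau\leq1/r$, and for $\tau>1/r$ it follows from $q(\tau)\geq r^2(r\tau)^{-1/2}\geq r/\tau$.
Hence $\delta\geq r/3$, and \eqref{elem} supplies the term $n^{-1/2}$.
\end{proof}

By (b), a population with $k$ hidden baseline levels admits a uniformly consistent estimator if and only if $k=o(\log n)$.
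By Proposition \ref{prop2}, the untruncated $\gamma$-MDE already fails at $k=2$.

Part (c) uses the structure-agnostic formulation of Balakrishnan et al.\ \cite{bkw}, in which $\tilde f$ is a pilot fit from an independent sample.
In an additive model with a known treatment probability, an $L_2$ error in the baseline causes no bias.
In the multiplicative model, an $L_2$ error in $f$ enters the minimax risk almost linearly, and no doubly robust construction can remove it.

\section{Limits of pointwise consistency}\label{sec7}

Theorem \ref{thm2} needs one of two moment conditions and gives no rate.
Neither feature can be removed, even if uniformity is given up.
The proof is a category argument of the kind used by Le Cam \& Schwartz \cite{ls}.

\begin{theorem}\label{thm5}
Consider the two-arm model.
\begin{itemize}
\item[(a)] No estimator is consistent at every distribution satisfying \eqref{model}.
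\item[(b)] Let $K>1$ and $r_n\downarrow0$.
No estimator has error $O_P(r_n)$ at every distribution satisfying \eqref{model} and \eqref{V}.
\end{itemize}
\end{theorem}
\begin{proof}
Describe a distribution $P$ by $(\psi,f,\pi)$, where $\pi(dy|x,a)$ is the outcome distribution.
Use the metric
\[
|\psi-\psi'|+\int_0^11\wedge\Big\{|f(x)-f'(x)|+\sum_a\int(1+y)|\pi-\pi'|(dy|x,a)\Big\}dx .
\]
Both classes of distributions are complete in this metric.
Indeed, a Cauchy sequence has a subsequence converging for almost every $x$, the conditional means converge along it, and \eqref{V} is preserved by lower semicontinuity.
The metric dominates $\TV$.

Suppose that $\tilde\psi_n$ contradicts (a) or (b).
Put $r_{nk}=1/4$ in case (a) and $r_{nk}=kr_n$ in case (b).
The sets
\[
F_k=\{P:P^n(|\tilde\psi_n-\psi(P)|>r_{nk})\leq1/4\mbox{ for all }n\geq k\}
\]
cover the class, and they are closed because the probability is lower semicontinuous in $P$.
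By Baire's theorem, some $F_k$ contains a ball about a point $P_0=(\psi_0,f_0,\pi_0)$.
Let $Q_0$ be the Q-function of $P_0$.
Whenever the distributions $P_\chi$ of Lemma \ref{lem3} lie in this ball and have a common parameter $\psi$, that lemma gives
\begin{equation}\label{baire}
\bar P^n(|\tilde\psi_n-\psi|>r_{nk})\leq1/4\qquad(n\geq k).
\end{equation}

(a) Take $\epsilon\in(0,1)$ below the radius of the ball, and $\psi_1\in\Psi$ with $|\psi_1-\psi_0|=1$.
Put
\[
y(x,a)=\epsilon^{-1}e^{f_0(x)}\{e^{1+\psi_1a}-(1-\epsilon)e^{\psi_0a}\}>0 .
\]
The distribution $P'$ with outcome distribution $(1-\epsilon)\pi_0+\epsilon\pt{y}$ satisfies \eqref{model} with parameter $\psi_1$.
In Lemma \ref{lem3}, give the types $v\geq\epsilon$ the outcome distribution $\pi_0$, and the types $v<\epsilon$ the distribution $(1-\zeta)\pt y+\zeta\pt{y'}$.
Here $y'(x,a)$ is chosen to make the mean equal to $e^3Q_0/\epsilon$, and $y'\geq0$ because $y\leq e^3Q_0/\epsilon$.
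Each $P_\chi$ lies in the ball and has parameter $\psi_0$, while $\TV(\bar P,P')\leq\zeta$.
Letting $\zeta\to0$ in \eqref{baire}, we get $P'^n(|\tilde\psi_n-\psi_0|>1/4)\leq1/4$ for all $n\geq k$.
This contradicts consistency at $P'$.

(b) Let the type $\xi$ equal $Z$ with probability $\epsilon$ and $1$ otherwise, and let $\Lambda$ be its distribution.
By \eqref{pareto}, $\delta(\Lambda,N)\geq\epsilon/3$ for all $N$.
Take the kernels of Lemma \ref{lem2} for some $K'\in(1,K)$, and put $\theta_0=1$ and $\theta_1=\theta$.
Given $\xi$, let the outcome be $\xi$ times a draw from $\pi_0$ with probability $1-\epsilon$, and $Q_0(x,a)$ times a draw from $\Pi_{\theta_a}(\cdot|\xi)$ with probability $\epsilon$.
Its mean is $\xi Q_0\{1+\epsilon(\theta_a-1)\}$, so the parameter is
\[
\psi^{(\theta)}=\psi_0+\log\{1+\epsilon(\theta-1)\}.
\]
Its second moment is at most $\xi^2Q_0^2\{(1-\epsilon)K+\epsilon K'\theta_a^2\}$.
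Hence \eqref{V} holds for $\theta$ in a neighborhood of $1$ that does not depend on $N$.
For $\theta$ near $1$, the distance from $P_\chi$ to $P_0$ is at most
\[
2\epsilon+\int_0^11\wedge\Big[\epsilon\sum_a\{2+3Q_0(x,a)\}\Big]dx ,
\]
which tends to zero with $\epsilon$.

Fix $\epsilon$ so that this is below the radius of the ball.
Then fix an admissible $\theta\neq1$ with $\psi^{(\theta)}\in\Psi$, take $n\geq k$ with $2kr_n<|\psi^{(\theta)}-\psi_0|$, and set $N=4n$.
By \eqref{baire}, the distributions $\bar P^n$ for $\theta$ and for $1$ are at total variation distance at least $1/2$.
By Lemma \ref{lem2}, this distance is at most $n/N=1/4$, a contradiction.
\end{proof}

If $f$ were known up to a bounded error, Theorem \ref{thm1} would give the rate $n^{-1/2}$ at every distribution in (b).
Thus the phenomenon of Ritov \& Bickel \cite{rb} occurs here in a completely randomized trial.
No choice of $\gamma$, and no other estimator, is even $\sqrt n$-consistent throughout the model.

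\section{Discussion}\label{sec8}

Policy equivalence removes the nuisance function from the minimizer of the $\gamma$-power divergence, but the baseline still weights the observations.
Theorem \ref{thm2} shows that truncation restores consistency for every $f$ under a condition that is itself invariant under policy equivalence.
Theorems \ref{thm1} and \ref{thm3} give the cost of not knowing $f$, and Theorem \ref{thm4} expresses this cost through the range of the nuisance space.

Some problems remain.
Our bounds are sharp only up to constants, and $\gamma$ enters only through them, so they do not answer the question in \cite{eguchi} of the best power index.
The two sides of Theorem \ref{thm4}(a) differ by a factor $\log n$.
Theorem \ref{thm3} takes the same baseline distribution in each cell; when these differ, it may be better to weight the cells by their estimated accuracy.
Finally, we have no lower bound for the dependence on the number of stages in Corollary \ref{cor1}.

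\end{document}
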